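\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\enc}{g^{\mathrm{enc}}}
\newcommand{\dec}{g^{\mathrm{dec}}}

\title{Three Additive Couplings Suffice:\\
Universality of Augmented Normalizing Flows with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study augmented normalizing flows with additive coupling when the auxiliary variable is Gaussian noise rather than a point mass.
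We prove that three couplings are universal in total variation for all densities, and in KL divergence for all densities on which the model can have finite loss, as the noise dimension $k$ grows.
Two couplings are not universal, however large $k$ is.
If the log-density of the data has finite variance, the KL error is $O(1/k)$ with an explicit constant.
In the worst case, no volume-preserving map improves the rate or the constant.
At fixed $k$, we prove convergence in distribution under a sharp volume condition.
\end{abstract}

\section{Introduction}

An Augmented Normalizing Flow (ANF) appends independent noise $e$ to the data $x$ and transforms each of the two in turn, conditioned on the other.
\citet{huang2020} introduced these models and proved that they are universal even when every coupling is additive.
Their theorem has four restrictions:
\begin{enumerate}[label=(\roman*),nosep]
\item the auxiliary variable is identically zero, although the models are trained with Gaussian noise;
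\item convergence is in distribution, which gives no control of the likelihood;
\item the number of couplings tends to infinity with the accuracy;
\item the data must satisfy a regularity assumption along the solution of a Hamiltonian ODE.
\end{enumerate}
They leave the removal of (i) as an open problem.
Later work addressed the restrictions separately.
\citet{koehler2021} reduced the depth to three, with zero padding and in Wasserstein distance.
\citet{lee2021} allowed Gaussian padding, with affine couplings, log-concave data and no bound on the depth, again in Wasserstein distance.

The difficulty is that additive couplings preserve volume.
This costs nothing under zero padding, since the padded data occupies no volume.
With non-degenerate noise it is a real obstruction: volume-preserving flows of a fixed dimension are not universal in KL divergence \citep{draxler2024}.
We overcome it by transferring the volume change to the noise.
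Dilating a $k$-dimensional Gaussian by $\exp(c/k)$ multiplies volumes by $\exp(c)$, but changes its law by only about $c^2/k$ in KL divergence.
Our main construction shows that three additive couplings can move the data along \emph{any} transport plan while applying the matching dilation to the noise.

\paragraph{Our contributions:}
we remove (i)--(iv) together.
With standard Gaussian noise of growing dimension, three additive couplings are universal in KL divergence, at a rate that is optimal in the worst case among all volume-preserving maps (Theorem~\ref{thm:kl}).
They transport any density to any other in total variation (Theorem~\ref{thm:tv}).
In the original setting of fixed dimension and convergence in distribution, we recover the theorem of \citet{huang2020} for every atomless law, and extend it to Gaussian noise under a sharp volume condition (Theorem~\ref{thm:weak}).
Finally, we show that both the third coupling and the growth of the noise dimension are necessary (Theorem~\ref{thm:lower}).

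\section{Background}

Let $x\in\R^d$ and $e\in\R^k$, where $d,k\ge1$, and put $n=d+k$.
We write $\gamma_m$ for the standard normal law on $\R^m$, and use the same symbol for a law and its density.
The Lebesgue measure of a set $A$ is $|A|$, the differential entropy of $q$ is $H(q)$, and $G_\#\mu$ is the pushforward of $\mu$ by $G$.
The total variation distance $\TV$ between densities is half their $L^1$ distance.

\paragraph{1. Additive ANFs}
The additive encoding and decoding couplings \citep{dinh2014,huang2020} are
\[
\enc(x,e)=(x,\;e+m(x)),\qquad \dec(x,e)=(x+m(e),\;e),
\]
where each coupling has its own \emph{conditioner} $m$.
An additive ANF is a finite composition of these maps.
Unless stated otherwise, conditioners are networks with one hidden layer of arbitrary width.
The activation is fixed, and is either the ReLU or a bounded, nonconstant Lipschitz function.
We denote by $\gG_k$ the set of flows $G:(x,e)\mapsto(y,z)$ of the form
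\begin{equation}\label{eq:three}
u=e+m_1(x),\qquad y=x+m_2(u),\qquad z=u+m_3(y).
\end{equation}
These are the two-step additive ANFs whose last decoder is zero.
We denote by $\gV_k$ the set of all Borel bijections of $\R^n$ that preserve Lebesgue measure.
It contains the additive ANFs of every depth.

\paragraph{2. Universality with degenerate noise}
Theorem~1 of \citet{huang2020} takes $k=d$.
It assumes Lipschitz and second-derivative bounds, uniform in time, for a Hamiltonian ODE started from the data law $q$.
It concludes that there are additive ANFs $G_i$, of growing depth, such that $(G_i)_\#(q\otimes\delta_0)\to\gamma_d\otimes\delta_0$ weakly.

\section{Augmented Likelihood under Volume Preservation}

A map $G\in\gV_k$ defines the joint density $p_G=\gamma_n\circ G$.
At the population level, augmented maximum likelihood minimizes
\begin{equation}\label{eq:loss}
D(G):=\KL(q\otimes\gamma_k\,\|\,p_G)
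=\KL\big(q(x)\,\|\,p_G(x)\big)+\E_{x\sim q}\,\KL\big(\gamma_k\,\|\,p_G(\cdot\mid x)\big).
\end{equation}
The first term is the error of the generated data law, and the second is the \emph{augmentation gap}.
A bound on $D(G)$ controls both.
By a change of variables, $D(G)=\KL(G_\#(q\otimes\gamma_k)\,\|\,\gamma_n)$.

\begin{assumption}\label{ass}
The data law satisfies $\KL(q\,\|\,\gamma_d)<\infty$.
Equivalently, $q$ is a density and $X\sim q$ satisfies $\E\|X\|^2<\infty$ and $\E|\log q(X)|<\infty$.
\end{assumption}

The equivalence follows from the entropy inequality $\frac14\E\|X\|^2\le\KL(q\,\|\,\gamma_d)+\frac d2\log2$.
The assumption cannot be weakened.
Suppose that $D(G)<\infty$ for some additive ANF $G$.
Then $G_\#(q\otimes\gamma_k)$ has a finite second moment and an integrable log-density.
Since $G^{-1}$ is Lipschitz and preserves volume, the same holds for $q\otimes\gamma_k$, and hence for $q$.

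\paragraph{The loss is a second moment}
Let $\Delta:=H(q)-H(\gamma_d)$ and $(X,E)\sim q\otimes\gamma_k$.
Expanding the logarithm of $\gamma_n$ gives
\begin{equation}\label{eq:moment}
D(G)=\tfrac12\,\E\|G(X,E)\|^2-\tfrac n2-\Delta\qquad\text{for all }G\in\gV_k .
\end{equation}
We can therefore bound the loss without estimating the density of the output.

\paragraph{Comparing the data with the prior}
Couple $X\sim q$ with $Y\sim\gamma_d$ as follows.
Set $\log q(X)$ and $\log\gamma_d(Y)$ equal to their quantiles at a common uniform random level, and draw $X$ and $Y$ from their conditional laws given these values.
Define
\begin{equation}\label{eq:C}
C:=\log\gamma_d(Y)-\log q(X),\qquad W^2:=\E C^2,\qquad \Delta_k:=\frac k2\log\E\exp(2C/k).
\end{equation}
Then $\E C=\Delta$, so $W\ge|\Delta|$ and $\Delta_k\ge\Delta$.
The number $W$ is the $2$-Wasserstein distance between the laws of the two log-densities.
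It is finite exactly when $\log q(X)$ has finite variance.
It vanishes exactly when $q$ is a rearrangement of $\gamma_d$, meaning that $|\{q>t\}|=|\{\gamma_d>t\}|$ for all $t>0$.

\section{Dilating the Noise with Three Couplings}\label{sec:dilate}

Suppose for a moment that the data contains a vector $\xi$ that ranges over a very large box in $\R^k$.
The three linear couplings
\[
u=e+\xi,\qquad \zeta=\xi+(\lambda^{-1}-1)u,\qquad z=u-\lambda\zeta
\]
return $z=\lambda e$ and $\zeta=\xi/\lambda+(\lambda^{-1}-1)e$.
The noise is dilated by $\lambda$.
Up to a thin margin, $\zeta$ ranges over a box whose volume is $\lambda^{-k}$ times the original one.

The data has only $d$ coordinates, and we need $k\gg d$.
We obtain $\xi$ by reading $k$ digits of the first coordinate of $x$ in a very large base.
As long as no carry occurs, a translation of these digits is a translation of $x$, so an additive decoder can perform it.
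Small cubes of data then split into many boxes of digits.
Each box can be given its own dilation and its own destination, subject only to the destinations being disjoint.

To state the result, let $q$ be any Borel probability measure on $\R^d$.
By the Lebesgue decomposition, there are a Borel set $S$ with $q(S)=1$ and a Borel function $\omega:S\to[0,\infty)$ such that $|A|=\int_A\omega\,dq$ for all Borel $A\subseteq S$.
If $q$ is a density we take $S=\{q>0\}$ and $\omega=1/q$.
A random triple $(X,Y,\Lambda)\in\R^d\times\R^d\times(0,\infty)$ with $X\sim q$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\E\big[1_{\{Y\in B\}}\,\omega(X)\,\Lambda^{-k}\big]\le|B|\qquad\text{for every Borel }B\subseteq\R^d .
\end{equation}
In words, the data sent to $B$ fits in $B$ once its volume is divided by $\Lambda^k$.
For example, let $(X,Y)$ be any coupling of two densities $q$ and $p$. The choice
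\begin{equation}\label{eq:ratio}
\Lambda=\big(p(Y)/q(X)\big)^{1/k}
\end{equation}
is admissible, because the left side of \eqref{eq:adm} equals $|B\cap\{p>0\}|$.

\begin{restatable}{proposition}{proptransfer}\label{prop:transfer}
Let $q$ be atomless, let $k\ge1$, and let $(X,Y,\Lambda)$ be admissible.
Let $E\sim\gN(0,\sigma^2I_k)$, with $\sigma\ge0$, be independent of the triple.
Then there are $G_i\in\gG_k$ such that $G_i(X,E)\to(Y,\Lambda E)$ in distribution.
If $X$, $Y$ and $\Lambda$ are square integrable, the $G_i$ can be chosen so that also
\[
\E\|G_i(X,E)\|^2\to\E\|Y\|^2+k\sigma^2\,\E\Lambda^2 .
\]
\end{restatable}

\section{Universality with Gaussian Noise}

We now state the results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Likelihood and total variation}

\begin{restatable}{thm}{thmkl}\label{thm:kl}
Let $q$ satisfy Assumption~\ref{ass}. For every $k\ge1$, with $n=d+k$,
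\[
\frac n2\Big(\exp\frac{2\Delta}{n}-1\Big)-\Delta
\;\le\;\inf_{G\in\gV_k}D(G)
\;\le\;\inf_{G\in\gG_k}D(G)
\;\le\;\frac n2\Big(\exp\frac{2\Delta_k}{n}-1\Big)-\Delta .
\]
The upper bound is finite for $k>d+2$ and tends to $0$ as $k\to\infty$.
If $W<\infty$, the lower bound is $(\Delta^2+o(1))/k$ and the upper bound is $(W^2+o(1))/k$.
If $q$ is Gaussian, the two bounds coincide for every $k$.
\end{restatable}

By \eqref{eq:loss}, three couplings make the marginal KL error and the augmentation gap vanish together.
Whenever $\Delta\ne0$ and $W<\infty$, the optimal loss has order exactly $1/k$, both for three couplings and for arbitrary volume-preserving maps.
The constant is also optimal in the worst case.
Among data with $W\le w$, the largest value of $\limsup_k k\inf_G D(G)$ is $w^2$ for either class, and a Gaussian with $|\Delta|=w$ attains it.

In total variation no assumption is needed, and the target need not be Gaussian.

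\begin{restatable}{thm}{thmtv}\label{thm:tv}
For any two probability densities $q$ and $p$ on $\R^d$,
\[
\lim_{k\to\infty}\;\inf_{G\in\gG_k}\TV\big(G_\#(q\otimes\gamma_k),\;p\otimes\gamma_k\big)=0 .
\]
\end{restatable}

\subsection{Fixed noise dimension}

We return to convergence in distribution. Here the data may be singular.

\begin{restatable}{thm}{thmweak}\label{thm:weak}
Let $q$ be an atomless probability measure on $\R^d$, and fix any $k\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item There are $G_i\in\gG_k$ with $(G_i)_\#(q\otimes\delta_0)\to\gamma_d\otimes\delta_0$ weakly.
\item Let $\sigma>0$, and suppose that $q$ is carried by a Borel set of volume $V$ with $\sigma^kV\le(2\pi)^{d/2}$.
Then there are $G_i\in\gG_k$ with $(G_i)_\#\big(q\otimes\gN(0,\sigma^2I_k)\big)\to\gamma_n$ weakly.
\item If $q$ is uniform on a set of volume $V$ with $\sigma^kV>(2\pi)^{d/2}$, no sequence in $\gV_k$ achieves the convergence in (b).
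\end{enumerate}
\end{restatable}

Part (a) is the conclusion of \citet{huang2020} with three couplings and as little as one auxiliary coordinate.
Its hypothesis is necessary, since a deterministic map cannot split an atom.
Parts (b) and (c) concern their question about non-degenerate noise.
With standard Gaussian noise, convergence to the prior holds for every atomless law on $[0,1]^d$, and it fails for data that is too spread out.

\subsection{Necessity of the depth and the dimension}

\begin{restatable}{thm}{thmlower}\label{thm:lower}
Let $q$ be a density on $\R^d$, let $X\sim q$ and $Y\sim\gamma_d$, and write $\varepsilon(G)=\TV(G_\#(q\otimes\gamma_k),\gamma_n)$.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that $q$ is not almost everywhere equal to a positive real-analytic function.
Then there is $c>0$ such that $\varepsilon(G)\ge c$ for every $k$ and every composition $G$ of at most two additive couplings with Borel conditioners.
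\item For every $k\ge1$, $G\in\gV_k$ and $\tau\in\R$,
\[
2\,\varepsilon(G)\ge(1+\tau^2)^{-(k+2)/4}\,\big|\E\, q(X)^{\mathrm i\tau}-\E\,\gamma_d(Y)^{\mathrm i\tau}\big| .
\]
\item Under Assumption~\ref{ass}, for each fixed $k$ we have $\inf_{\gV_k}\varepsilon=0$ if and only if $W=0$, and in that case $\inf_{\gG_k}D=0$.
Moreover, $\liminf_{k\to\infty}\sqrt k\,\inf_{\gV_k}\varepsilon\ge\frac12\exp(-\frac14)\,|\Delta|$.
\end{enumerate}
\end{restatable}

In particular, two couplings fail for every compactly supported density.
By Pinsker's inequality, the obstructions in total variation are also obstructions in KL divergence.
The same inequality and Theorem~\ref{thm:kl} show that the optimal total variation error has order exactly $k^{-1/2}$ when $\Delta\ne0$ and $W<\infty$.

\section{Related Work}

The closest results are those of \citet{huang2020}, \citet{koehler2021} and \citet{lee2021}.
Besides their zero-padded construction, \citet{koehler2021} prove Wasserstein universality of three unpadded affine couplings, and they single out KL universality as a harder problem.
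Their affine construction stores two pieces of information at different scales of one vector.
Our use of digits and labels is indebted to that idea, although we cannot use their scaling factors.
\citet{lee2021} obtain well-conditioned flows, a property that we do not claim.
For affine couplings combined with linear layers, see also \citet{teshima2020} and \citet{lyu2022}.

Approximation in stronger senses is known for models that can change volume.
Examples are Gaussian VAEs with vanishing decoder variance \citep{dai2019}, neural ODEs in total variation or relative entropy \citep{ishikawa2023,alvarez2025,alvarez2026}, and bi-Lipschitz flows \citep{iske2026}.
For volume-preserving flows, \citet{draxler2024} give a KL lower bound in terms of the decreasing rearrangement of the data density, and propose a learned radial prior as a remedy.
Our lower bounds for $\gV_k$ rest on the same invariance and track its dependence on $k$.
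Our upper bounds keep the standard prior.
\citet{spanbauer2020} prove that volume-preserving involutive networks with Gaussian auxiliary variables approximate transition kernels.
Their convergence is in distribution and concerns only the state coordinates.

Absorbing a volume change in auxiliary variables is an old idea, found for instance in the thermostat of \citet{nose1984}.
That a large auxiliary system can enable a forbidden conversion while barely changing is known as \emph{embezzlement} \citep{vandam2003}.
Many independent copies of a fixed state can play this role \citep{lipka2021}.
Our contribution is to realize this mechanism for arbitrary data with three additive couplings, and with control of the likelihood.

\section{Conclusion}

Three additive couplings with Gaussian noise are universal for the objective on which ANFs are trained, and two are not.
In the worst case, additional depth does not improve the leading term of the loss as a function of the noise dimension.
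These are statements about expressivity: our conditioners oscillate rapidly, and we give no bound on their widths or Lipschitz constants.
We also leave open the exact asymptotics of the three-coupling loss for an individual density with $|\Delta|<W$.

\appendix
\section{Proofs}\label{app:proofs}

Call a subset of $\R^d$ \emph{elementary} if it is a finite union of half-open dyadic cubes.
We write $\one=(1,\dots,1)\in\R^k$ and apply $\lfloor\cdot\rfloor$ coordinatewise.
The first lemma carries out the digit construction of Section~\ref{sec:dilate} for finitely many sets.

\begin{lemma}\label{lem:pack}
Let $A_0,\dots,A_J$ be disjoint elementary sets with union $K'$, and let $B_0,\dots,B_J$ be disjoint elementary subsets of $K'$.
Let $\lambda_j>0$ satisfy $|A_j|<\lambda_j^k|B_j|$ for each $j$.
Then for every large enough integer $r$ there are Borel conditioners $m_1,m_2,m_3$, of supremum norm $O(r^{k+2})$, with the following property.
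Whenever $\|e\|_\infty\le r$, the output of \eqref{eq:three} satisfies
\[
y\in B_j\ \text{ and }\ \|z-\lambda_je\|_\infty\le\lambda_j/r\quad\text{if }x\in A_j,
\qquad\qquad
(y,z)=(x,e)\quad\text{if }x\notin K'.
\]
The implied constant may depend on everything except $r$.
\end{lemma}

\begin{proof}
\emph{Digits.}
Write all the sets as unions of dyadic cubes of a common side $h$.
Put $M=r^4$ and define an additive map $\iota:\mathbb Z^k\to\R^d$ and a slab $T$ by
\[
\iota(\xi)=\Big(h\sum_{i=1}^k\xi_iM^{-i},\,0,\dots,0\Big),\qquad T=[0,hM^{-k})\times[0,h)^{d-1}.
\]
By base-$M$ expansion, $[0,h)^d$ is the disjoint union of the sets $\iota(\xi)+T$ over $\xi\in\{0,\dots,M-1\}^k$.
For an integer $1\le s\le M$, a \emph{block of side $s$} with base point $c\in\R^d$ is the set $c+\iota(\{0,\dots,s-1\}^k)+T$.
Each of its points is uniquely of the form $c+\iota(\xi)+\rho$ with $\xi\in\{0,\dots,s-1\}^k$ and $\rho\in T$.
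We call $\xi$ the \emph{digit vector} of the point.
Cutting $\{0,\dots,M-1\}^k$ into subcubes shows that each cube of side $h$ contains $\lfloor M/s\rfloor^k$ disjoint blocks of side $s$.
They cover the cube if $s$ divides $M$.

\emph{Matching blocks.}
Partition $A_j$ into $|A_j|h^{-d}r^k$ \emph{source blocks} of side $r^3$. Set
\[
b_j=\big\lceil|\lambda_j^{-1}-1|\,r^2\big\rceil+1,\qquad s_j=\lceil r^3/\lambda_j\rceil+2b_j .
\]
For large $r$, the set $B_j$ contains
\[
|B_j|h^{-d}\lfloor r^4/s_j\rfloor^k=(1+o(1))\,\lambda_j^k|B_j|\,h^{-d}r^k
\]
disjoint blocks of side $s_j$.
This eventually exceeds the number of source blocks in $A_j$.
We can therefore assign to each source block in $A_j$ a \emph{target block} of side $s_j$ in $B_j$, with all target blocks disjoint.

Number the resulting $O(r^k)$ pairs by $\beta=1,2,\dots$, and let $x_\beta$ and $y_\beta$ be the base points of the source and target blocks.
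Define the label $w_\beta=5r^2\beta\,\one$ and the window $U_\beta=w_\beta+[-2r^2,2r^2]^k$.
The windows are disjoint from each other and from $[-r,r]^k$.

\emph{The conditioners.}
For a pair $\beta$ that comes from $A_j$, abbreviate $\lambda=\lambda_j$ and $b=b_j$, and set
\begin{align*}
m_1(x)&=w_\beta+\xi/r &&\text{if $x$ is in source block $\beta$ with digit vector $\xi$},\\
m_2(u)&=y_\beta-x_\beta+\iota\big(b\one+\lfloor(\lambda^{-1}-1)\,r\,(u-w_\beta)\rfloor\big)&&\text{if }u\in U_\beta,\\
m_3(y)&=-w_\beta-\lambda(\zeta-b\one)/r&&\text{if $y$ is in target block $\beta$ with digit vector $\zeta$}.
\end{align*}
All three are zero elsewhere.
They are well defined by disjointness, and they are bounded by $O(r^{k+2})$.

\emph{Verification.}
Let $\|e\|_\infty\le r$.
If $x\notin K'$, then $u=e$ lies in no window, so $y=x$.
This point lies in no target block, so $z=e$.

Now let $x=x_\beta+\iota(\xi)+\rho$ lie in source block $\beta$.
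Then $u-w_\beta=\xi/r+e\in[-r,r^2+r]^k$, so $u\in U_\beta$.
Since $\iota$ is additive, $y=y_\beta+\iota(\zeta)+\rho$, where
\[
\zeta=\xi+b\one+\lfloor(\lambda^{-1}-1)(\xi+re)\rfloor
=b\one+\xi/\lambda+(\lambda^{-1}-1)re-\theta
\]
for some $\theta\in[0,1)^k$.
We have $0\le\xi_i<r^3$ and $|(\lambda^{-1}-1)re_i|\le b-1$, so $0\le\zeta_i\le s_j-1$ for each $i$.
Hence $y$ lies in target block $\beta$, which is contained in $B_j$, and its digit vector is $\zeta$. Finally,
\[
z=\xi/r+e-\lambda(\zeta-b\one)/r=\lambda e+\lambda\theta/r .\qedhere
\]
\end{proof}

The next lemma replaces Borel conditioners by networks.
We use Theorem~1 of \citet{hornik1991}: for a bounded nonconstant activation, networks with one hidden layer are dense in $L^2(\nu)$ for every finite Borel measure $\nu$ on a Euclidean space.
This also covers the ReLU, because $t_+-(t-1)_+$ is bounded and nonconstant.

\begin{lemma}\label{lem:net}
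Let $\mu$ be a probability measure on $\R^n$, and let $G$ be a composition of additive couplings with bounded Borel conditioners.
For every $\eta>0$, the conditioners can be replaced by networks so that the resulting flow $\tilde G$ satisfies $\|G-\tilde G\|_{L^2(\mu)}\le\eta$.
\end{lemma}

\begin{proof}
We use induction on the number of couplings, the empty composition being trivial.
Write $G=g\circ G'$, where $g$ is the last coupling.
By Hornik's theorem there is a network coupling $\tilde g$ of the same type with $\|g-\tilde g\|_{L^2(G'_\#\mu)}\le\eta/2$.
It is $L$-Lipschitz for some $L\ge1$.
By induction, choose $\tilde G'$ with $\|G'-\tilde G'\|_{L^2(\mu)}\le\eta/(2L)$.
The triangle inequality shows that $\tilde G=\tilde g\circ\tilde G'$ has the required accuracy.
\end{proof}

We now pass from finitely many sets to an arbitrary admissible triple.

\proptransfer*

\begin{proof}
We build one flow for each integer $R\ge1$ and then let $R\to\infty$. Put
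\[
\eta=R^{-3},\qquad K=[-R,R)^d,\qquad K'=[-2R,2R)^d,\qquad \delta_R=\sP(X\notin K)+\sP(Y\notin K)+\eta .
\]
Then $\delta_R\to0$. In the square integrable case, $R^2\delta_R\to0$.

\emph{Quantizing the triple.}
Partition $K$ into dyadic cubes $Q$ of diameter at most $\eta$.
Partition $S\cap K$ into countably many Borel sets $P$, on each of which $\omega_P\le\omega\le(1+\eta)\omega_P$ for a constant $\omega_P\ge0$.
Partition $(0,\infty)$ into intervals $[\ell,(1+\eta)\ell)$.
Up to a null set, the countably many events
\[
\{X\in P,\ Y\in Q,\ \ell\le\Lambda<(1+\eta)\ell\}
\]
partition $\{X\in K,\,Y\in K\}$.
Keep finitely many of them, $F_1,\dots,F_J$, with parameters $(P_j,Q_j,\ell_j)$ and probabilities $\pi_j>0$, such that $\sum_j\pi_j\ge1-\delta_R$.
Set $\lambda_j=(1+\eta)^3\ell_j$. Then
\begin{equation}\label{eq:lam}
(1+\eta)^2\Lambda\le\lambda_j\le(1+\eta)^3\Lambda\qquad\text{on }F_j .
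\end{equation}

\emph{Choosing the sets.}
For each $P$ we have $\sum_{j:P_j=P}\pi_j\le q(P)$.
As $q$ is atomless, there are disjoint Borel sets $A_j^*\subseteq P_j$ with $q(A_j^*)=\pi_j$.
By the definition of $\omega$ and by \eqref{eq:lam},
\[
\lambda_j^{-k}|A_j^*|\le(1+\eta)\,\omega_{P_j}\,\pi_j\,\lambda_j^{-k}\le(1+\eta)^{-1}\,\E\big[1_{F_j}\,\omega(X)\Lambda^{-k}\big].
\]
Summing and using \eqref{eq:adm} gives $\sum_{j:Q_j=Q}\lambda_j^{-k}|A_j^*|<|Q|$ for each cube $Q$.
Subdividing the cubes finely enough, we find disjoint elementary sets $B_j\subseteq Q_j$ with $|A_j^*|<\lambda_j^k|B_j|$.

The elementary subsets of $K$ form an algebra that generates its Borel sets.
Each $A_j^*$ can therefore be approximated arbitrarily well by such a set, in symmetric difference, for the finite measure $q+|\cdot|$ on $K$.
After removing overlaps, we obtain disjoint elementary sets $A_1,\dots,A_J\subseteq K$ with
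\begin{equation}\label{eq:sets}
|A_j|<\lambda_j^k|B_j|,\qquad |q(A_j)-\pi_j|\le\eta\pi_j .
\end{equation}
Their union has $q$-measure at least $1-2\delta_R$.
To handle the rest of $K'$, set
\[
A_0=K'\setminus\textstyle\bigcup_{j\ge1}A_j,\qquad B_0=K'\setminus K,\qquad\lambda_0=3 .
\]
Then $q(A_0)\le2\delta_R$ and $|A_0|\le|K'|\le2|B_0|<\lambda_0^k|B_0|$.

\emph{Choosing the flow.}
Apply Lemma~\ref{lem:pack} to these sets, with $r$ so large that $\sqrt k\max_j\lambda_j/r\le\eta$ and $\sP(\|E\|_\infty>r)\le\eta$.
Call the resulting flow $G_R$.
For fixed $R$, it moves every point by $O(r^{k+2})$, whereas $\sP(\|E\|_\infty>r)$ decays faster than every power of $r$.
In the square integrable case we may thus also require
\begin{equation}\label{eq:tail}
\E\big[\|G_R(X,E)\|^2\,1_{\{\|E\|_\infty>r\}}\big]\le\eta .
\end{equation}

\emph{Convergence in distribution.}
Let $f:\R^n\to[-1,1]$ be $1$-Lipschitz, and pick $y_j\in Q_j$ for $j\ge1$.
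If $X\in A_j$ and $\|E\|_\infty\le r$, then $G_R(X,E)$ is within $2\eta$ of $(y_j,\lambda_jE)$.
By \eqref{eq:sets} and the independence of $E$,
\[
\E f(G_R(X,E))=\sum_{j\ge1}\pi_j\,\E f(y_j,\lambda_jE)+O(\delta_R)
=\sum_{j\ge1}\E\big[1_{F_j}f(y_j,\lambda_jE)\big]+O(\delta_R),
\]
with an absolute implied constant.
On $F_j$ we have $\|y_j-Y\|\le\eta$, and \eqref{eq:lam} gives $|\lambda_j-\Lambda|\le7\eta\Lambda$. Hence
\[
\big|\E f(G_R(X,E))-\E f(Y,\Lambda E)\big|\le O(\delta_R)+\E\min\{2,\,7\eta\Lambda\|E\|\}\longrightarrow0 .
\]
Bounded Lipschitz functions determine weak convergence, so $G_R(X,E)\to(Y,\Lambda E)$ in distribution.

\emph{Second moments.}
Assume square integrability, and let $\kappa=\sigma\sqrt k$, so that $\E\|E\|^2=\kappa^2$.
On $\{\|E\|_\infty\le r\}$, distinguish the cases $X\in\bigcup_{j\ge1}A_j$, $X\in A_0$ and $X\notin K'$.
For the first case we use $q(A_j)\le(1+\eta)\sP(F_j)$, together with \eqref{eq:lam} and the bound $\sup_{y\in B_j}\|y\|\le\|Y\|+\eta$ on $F_j$.
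Adding \eqref{eq:tail}, we get
\begin{align*}
\E\|G_R(X,E)\|^2\le{}&(1+\eta)\,\E\Big[(\|Y\|+\eta)^2+\big((1+\eta)^3\kappa\Lambda+\eta\big)^2\Big]\\
&+2\delta_R\big(4dR^2+(3\kappa+\eta)^2\big)
+\E\big[(\|X\|^2+\kappa^2)\,1_{\{X\notin K'\}}\big]+\eta .
\end{align*}
The right side tends to $\E\|Y\|^2+\kappa^2\E\Lambda^2$.
The matching bound on the lower limit follows from convergence in distribution.

Finally, Lemma~\ref{lem:net} replaces $G_R$ by an element of $\gG_k$ whose output is within $\eta$ of $G_R(X,E)$ in $L^2$.
This changes neither limit.
\end{proof}

The last lemma controls the moments of the dilation \eqref{eq:ratio}.

\begin{lemma}\label{lem:mgf}
Let $q$ satisfy Assumption~\ref{ass}, and let $p$ be a bounded density with $\int p\,|\log p|<\infty$.
Let $(X,Y)$ be any coupling of $q$ and $p$, and put $C=\log p(Y)-\log q(X)$.
Then $\E\exp(sC)<\infty$ for $0<s<2/(d+2)$, and $\E\exp(sC)=1+s\,\E C+o(s)$ as $s\downarrow0$.
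If $\E C^2<\infty$, then
\[
\E\exp(sC)=1+s\,\E C+\tfrac12s^2\,\E C^2+o(s^2).
\]
\end{lemma}

\begin{proof}
Let $v(x)=1+\|x\|^2$. H\"older's inequality gives
\[
\E\exp(sC)\le\|p\|_\infty^s\int q^{1-s}\le\|p\|_\infty^s\Big(\int qv\Big)^{1-s}\Big(\int v^{-(1-s)/s}\Big)^{s}.
\]
The last integral is finite when $2(1-s)/s>d$, that is, when $s<2/(d+2)$.
As $s\downarrow0$, the quotient $(\exp(sC)-1)/s$ decreases to the integrable variable $C$.
Monotone convergence gives the first expansion.
For $s\le s_0:=1/(d+2)$, Taylor's theorem gives
\[
0\le s^{-2}\big(\exp(sC)-1-sC\big)\le\tfrac12C^2\exp(s_0\max\{C,0\}).
\]
If $\E C^2<\infty$, the right side is integrable, because $\E\exp(\frac32s_0C)<\infty$.
Dominated convergence gives the second expansion.
\end{proof}

With these tools in place, we restate and prove the four theorems.

\thmkl*

\begin{proof}
\emph{Lower bound.}
For $G\in\gV_k$, the vector $G(X,E)$ has entropy $H(q)+H(\gamma_k)=H(\gamma_n)+\Delta$.
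Among laws on $\R^n$ with second moment $nt$, the entropy is largest for $\gN(0,tI_n)$, where it equals $H(\gamma_n)+\frac n2\log t$.
Thus $\E\|G(X,E)\|^2\ge n\exp(2\Delta/n)$, and \eqref{eq:moment} gives the first inequality.
The second holds because $\gG_k\subseteq\gV_k$.

\emph{Upper bound.}
We may assume $\Delta_k<\infty$.
Take $X$, $Y$ and $C$ as in \eqref{eq:C}, and set
\[
a=\exp(\Delta_k/n),\qquad\Lambda=a^{-d/k}\exp(C/k).
\]
The density $p$ of $aY$ satisfies $p(aY)=a^{-d}\gamma_d(Y)$, so $\Lambda^k=p(aY)/q(X)$.
By \eqref{eq:ratio}, the triple $(X,aY,\Lambda)$ is admissible. Moreover,
\[
\E\Lambda^2=a^{-2d/k}\exp(2\Delta_k/k)=a^{2(n-d)/k}=a^2 .
\]
Proposition~\ref{prop:transfer} with $\sigma=1$ gives $G_i\in\gG_k$ such that $\E\|G_i(X,E)\|^2\to da^2+ka^2=n\exp(2\Delta_k/n)$.
The third inequality now follows from \eqref{eq:moment}.

\emph{Asymptotics.}
Lemma~\ref{lem:mgf} with $s=2/k$ shows that $\Delta_k$ is finite for $k>d+2$ and that $\Delta_k\to\Delta$.
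If $W<\infty$, taking logarithms in its second expansion gives
\[
\Delta_k=\Delta+(W^2-\Delta^2)/k+o(1/k).
\]
Uniformly for bounded $t$, we have $\frac n2(\exp(2t/n)-1)=t+t^2/n+O(n^{-2})$.
Since $n/k\to1$, the stated limits follow.

If $q=\gN(\mu,\Sigma)$, then $\log q(X)$ has the law of $\log\gamma_d(Y)-\frac12\log\det\Sigma$.
So $C$ is constant and $\Delta_k=\Delta$ for every $k$.
\end{proof}

\thmtv*

\begin{proof}
Replacing $(q,p)$ by $(q',p')$ changes the distance in the statement by at most $\TV(q,q')+\TV(p,p')$, uniformly in $k$ and $G$.
Finite Gaussian mixtures are dense in $L^1$ among densities, so we may assume that $q$ and $p$ are such mixtures.

Let $X\sim q$ and $Y\sim p$ be independent, and put $C=\log p(Y)-\log q(X)$ and $\Lambda=\exp(C/k)$.
This triple is admissible by \eqref{eq:ratio}.
For $k>d+2$ it is square integrable by Lemma~\ref{lem:mgf}.
Take the flows $G_i$ of Proposition~\ref{prop:transfer} with $\sigma=1$.
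Their outputs converge in distribution and their second moments converge.
Hence expectations of continuous functions of at most quadratic growth converge as well.
The function $-\log p(y)-\log\gamma_k(z)$ is of this kind.
Since $G_i$ preserves entropy and $\E C=H(q)-H(p)$, we obtain
\begin{align*}
\lim_{i\to\infty}\KL\big((G_i)_\#(q\otimes\gamma_k)\,\|\,p\otimes\gamma_k\big)
&=-H(q)-H(\gamma_k)+H(p)+\tfrac k2\log(2\pi)+\tfrac k2\,\E\Lambda^2\\
&=\tfrac k2\big(\E\exp(2C/k)-1\big)-\E C .
\end{align*}
By Lemma~\ref{lem:mgf}, this tends to $0$ as $k\to\infty$.
Pinsker's inequality completes the proof.
\end{proof}

\thmweak*

\begin{proof}
Let $X\sim q$ and $Y\sim\gamma_d$ be independent. Note that $\gamma_d(B)\le(2\pi)^{-d/2}|B|$ for every Borel set $B$.

(a) Take $\Lambda=(1+\omega(X))^{1/k}$.
The left side of \eqref{eq:adm} is at most $\gamma_d(B)\le|B|$.
Apply Proposition~\ref{prop:transfer} with $\sigma=0$.

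(b) Take $\Lambda=1/\sigma$.
If $q(A)=1$ and $|A|=V$, then $\E\,\omega(X)=|A\cap S|\le V$.
The left side of \eqref{eq:adm} is therefore at most $\sigma^kV\gamma_d(B)\le|B|$.
Proposition~\ref{prop:transfer} gives convergence to $(Y,E/\sigma)$, whose law is $\gamma_n$.

(c) The density of $q\otimes\gN(0,\sigma^2I_k)$ is bounded by $c=V^{-1}\sigma^{-k}(2\pi)^{-k/2}<(2\pi)^{-n/2}$.
The same bound holds for its image under any $G\in\gV_k$.
By the portmanteau theorem, any weak limit $\mu$ of these images satisfies $\mu(O)\le c|O|$ for all open sets $O$.
For $\mu=\gamma_n$ this fails on small balls around the origin.
\end{proof}

\thmlower*

\begin{proof}
(a) Suppose that $\varepsilon(G_i)\to0$ along a sequence of such flows, with arbitrary noise dimensions.
Two couplings of the same type merge into one, and zero conditioners are allowed.
After passing to a subsequence, either every $G_i$ has the form $\dec\circ\enc$ or every $G_i$ has the form $\enc\circ\dec$.
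Let $m_i$ be the conditioner of the decoder.

In the first case, the data component of $G_i^{-1}(y,z)$ is $y-m_i(z)$.
Under the prior, $y$ and $z$ are independent, so this component has law $\gamma_d*\mu_i$, where $\mu_i$ is the law of $-m_i(z)$.
Total variation is invariant under bijections and does not increase under marginalization.
Hence $\gamma_d*\mu_i\to q$.
In the second case, the data component of $G_i(x,e)$ is $x+m_i(e)$.
Hence $q*\mu_i\to\gamma_d$, where $\mu_i$ is now the law of $m_i(e)$.

In both cases $\mu_i$ is the law of a difference of two tight sequences of random vectors, so $(\mu_i)$ is tight.
A subsequential weak limit $\mu$ satisfies $q=\gamma_d*\mu$ or $q*\mu=\gamma_d$.
If $q=\gamma_d*\mu$, then $q$ has a positive real-analytic density.
If $q*\mu=\gamma_d$, we use the theorem of \citet{cramer1936}: when a sum of two independent real random variables is normal, each of them is normal or constant.
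Applied to every linear projection, it shows that $q$ is Gaussian, and $q$ is non-degenerate because it has a density.
Both cases contradict the hypothesis.

(b) Let $\phi(t)=t^{1+\mathrm i\tau}$ for $t>0$, and $\phi(0)=0$.
This function is $(1+\tau^2)^{1/2}$-Lipschitz.
The output density is $f=(q\otimes\gamma_k)\circ G^{-1}$.
Since $G$ preserves volume and $\phi$ is multiplicative,
\[
\int\phi(f)-\int\phi(\gamma_n)=\Big(\E\,q(X)^{\mathrm i\tau}-\E\,\gamma_d(Y)^{\mathrm i\tau}\Big)\int\phi(\gamma_k).
\]
The Gaussian integral $\int\phi(\gamma_k)=(2\pi)^{-\mathrm ik\tau/2}(1+\mathrm i\tau)^{-k/2}$ has modulus $(1+\tau^2)^{-k/4}$.
The left side has modulus at most $(1+\tau^2)^{1/2}\cdot2\,\varepsilon(G)$. This proves (b).

(c) The two expectations in (b) are the characteristic functions of $\log q(X)$ and $\log\gamma_d(Y)$.
If $\inf_{\gV_k}\varepsilon=0$, they agree for all $\tau$, so the two laws agree and $W=0$.
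Conversely, if $W=0$ then $\Delta_k=\Delta=0$.
Theorem~\ref{thm:kl} then gives $\inf_{\gG_k}D=0$, and Pinsker's inequality gives $\inf_{\gV_k}\varepsilon=0$.

Under Assumption~\ref{ass} both log-densities are integrable.
The difference of their characteristic functions therefore has modulus $|\Delta|\tau+o(\tau)$ as $\tau\downarrow0$.
The last claim follows from (b) with $\tau=k^{-1/2}$, since $(1+1/k)^{-(k+2)/4}\to\exp(-\frac14)$.
\end{proof}

\end{document}
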